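# About regularized extremals of the minimal time crisis problem: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal time crisis problem asks for a trajectory of a control system that spends the least time outside a set $K$. For compact convex $K$ and convex velocity sets, Bayen and Rapaport stated that the trajectories, values and adjoint vectors of a Moreau-Yosida regularization converge, along a subsequence, to those of the original problem. We give a short proof, based on a normalization of the adjoint vectors and on the conservation of the Hamiltonian. For the adjoint vectors, the dynamics is assumed continuously differentiable in the state, and the limit trajectory is assumed to meet $\partial K$ only at finitely many transverse crossings. One clause of the original statement needs a correction: in general the limit solves an adjoint inclusion. We recover the adjoint equation when the dynamics is affine or one-to-one in the control, and we show by an example that it can fail otherwise.

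**Keywords.** Time of crisis, Moreau-Yosida regularization, Pontryagin Maximum Principle, Hybrid extremal.

## 1 Introduction

Let a control system and a state constraint be given:
$$\dot x=f(x,u),\qquad x(0)=x_0,\qquad x(t)\in K .$$
Viability theory [1] describes the initial points from which the constraint can be respected. From the other points, Doyen and Saint-Pierre [12] proposed to minimize the *time of crisis*, which over a finite horizon is
$$\int_0^T \mathbb 1_{K^c}(x(t))\,dt .$$
The integrand is discontinuous, so the classical Pontryagin Maximum Principle (PMP) does not apply. The optimality conditions are of hybrid type: the adjoint vector jumps when the state crosses $\partial K$.

Bayen and Rapaport [6] smoothed the integrand by means of the Moreau envelope of the indicator function of $K$. Their main result [6, Theorem 4.1] asserts the convergence of optimal trajectories, of value functions and, under a transverse condition, of adjoint vectors. Its difficult step is a uniform bound on the adjoint vectors. The argument of [6] for this bound uses needle variations and a lemma on the Pontryagin cone from Haberkorn and Trélat [13]. It is followed by a diagonal extraction and a separate study of the jumps.

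The closest later work is that of Bayen, Boumaza and Rapaport [4]. They relate the bound on the adjoint vectors to an $L^1$ bound on an auxiliary sequence, which takes the place of the transverse condition. Other approximation schemes are studied in [8, 9], and other derivations of hybrid conditions are given in [3, 5].

Our purpose is to prove the theorem of [6] without an a priori estimate. We divide the adjoint vector by one plus the $L^1$ norm of its source term, a quantity in the spirit of [4], and pass to the limit once. If the normalizing factor tended to zero, the Hamiltonian would vanish in the limit, and the last non-zero jump would contradict transversality. No variation of the control is constructed. The only tools from control theory are Filippov's selection lemma and the smooth PMP with a free endpoint.

Several ingredients are borrowed. Normalizing multipliers and then excluding the abnormal case is a classical device for state constraints [7], [14, Chapter 9]. The conserved Hamiltonian already serves in [6] to compute the jumps. Our treatment of the trajectories is the usual argument for increasing sequences of functionals [11, Chapter 5].

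The printed statement of [6] requires care on two points. First, its transverse condition must be understood as it is explained and used in [6], since a literal reading makes the theorem false (Remark 2.1). Second, the limit need not satisfy the adjoint equation for any control generating the limit trajectory. We prove all the other conclusions, together with an adjoint inclusion. This inclusion gives the equation under a convexity condition, which holds when $f$ is affine or one-to-one in $u$.

Section 2 fixes the assumptions. Section 3 treats trajectories and values. Section 4 treats adjoint vectors and ends with the main result, Theorem 4.1. Section 5 contains the counterexamples, which play no part in the proof.

## 2 Setting of the problem

### 2.1 Assumptions and compactness of trajectories

Fix $T>0$ and $x_0\in\mathbb R^d$, and let $\mathcal U$ be the set of measurable maps $u:[0,T]\to U$. The assumptions of [6] are the following.

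- **(H1)** $U$ is a non-empty compact convex subset of a Euclidean space.
- **(H2)** $f$ is continuous and locally Lipschitz in $x$, and $|f(x,u)|\le c_1|x|+c_2$ on $\mathbb R^d\times U$.
- **(H3)** $F(x):=f(x,U)$ is convex for every $x$.
- **(H4)** $K\subset\mathbb R^d$ is non-empty, compact and convex.

For adjoint vectors we also need the usual smoothness, which is implicit in [6] wherever $D_xf$ appears.

- **(H5)** $D_xf$ exists and is continuous on $\mathbb R^d\times U$.

A control $u\in\mathcal U$ *generates* the solution $x_u$ of
$$\dot x=f(x,u)\quad\text{a.e. on }[0,T],\qquad x(0)=x_0. \tag{2.1}$$
With $\ell:=\mathbb 1_{K^c}$, the problem is
$$\inf_{u\in\mathcal U}J(u),\qquad J(u):=\int_0^T\ell(x_u(t))\,dt. \tag{TC}$$

We write $\rightharpoonup$ for weak convergence in $L^2$ and $\operatorname{co}$ for the convex hull. We use *Filippov's lemma* [2, Section 8.2] in this form: if $\phi(t,u)\in\mathbb R^N$ is measurable in $t$ and continuous in $u$, and if $w$ is measurable with $w(t)\in\phi(t,U)$ a.e., then $w(t)=\phi(t,u(t))$ a.e. for some $u\in\mathcal U$. The next lemma is also standard.

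**Lemma 2.1.** *Assume (H1)-(H3). Let $u_n\in\mathcal U$ and $x_n:=x_{u_n}$.*

*(i) Suppose that $x_n\to x$ uniformly, that $\phi:\mathbb R^d\times U\to\mathbb R^N$ is continuous, and that $\phi(x_n,u_n)\rightharpoonup w$. Then $w(t)\in\operatorname{co}\phi(x(t),U)$ a.e.*

*(ii) There is $u\in\mathcal U$ such that, along a subsequence, $x_n\to x_u$ uniformly and $\dot x_n\rightharpoonup\dot x_u$.*

*Proof.* (i) The $L^2$ selections of the compact convex sets $\operatorname{co}\phi(x(t),U)$ form a closed convex set, which is therefore weakly closed. It contains $\phi(x,u_n)$, and $\phi(x,u_n)-\phi(x_n,u_n)\to0$ uniformly.

(ii) By Gronwall's lemma, $x_n$ and $\dot x_n$ are uniformly bounded. Hence, along a subsequence, $x_n\to x$ uniformly and $\dot x_n\rightharpoonup\dot x$. By (i) and (H3), $\dot x\in F(x)$ a.e., and Filippov's lemma provides $u$. $\square$

### 2.2 Hybrid extremals

For $x\in K$, let $N_K(x):=\{\nu\,;\ \nu\cdot(y-x)\le0\ \text{for all }y\in K\}$. For $x,p\in\mathbb R^d$, let
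$$h(x,p):=\max_{u\in U}\,p\cdot f(x,u). \tag{2.2}$$
The function $h$ is continuous, and positively homogeneous in $p$. Adjoint vectors and gradients are rows.

**Definition 2.1.** A time $t_c\in(0,T)$ is an *exit* of a trajectory $x$ if $x(t)\in K$ just before $t_c$ and $x(t)\notin K$ just after. It is an *entry* if the two sides are exchanged. An exit or entry is a *regular crossing time* if:

(i) the essential one-sided limits $\dot x(t_c^\pm)$ exist;

(ii) the *inner velocity* $w$, equal to $\dot x(t_c^-)$ at an exit and to $\dot x(t_c^+)$ at an entry, satisfies
$$\nu\cdot w\ne0\qquad\text{for all }\nu\in N_K(x(t_c))\setminus\{0\}. \tag{2.3}$$

The limits in (i) belong to $F(x(t_c))$. They exist if a control generating $x$ has one-sided limits at $t_c$, as required in [6], and they are then equal to $f(x(t_c),u(t_c^\pm))$. Since $\nu\cdot(x(t)-x(t_c))\le0$ while $x(t)\in K$, condition (2.3) gives, for every non-zero $\nu\in N_K(x(t_c))$,
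$$\nu\cdot\dot x(t_c^-)>0\ \text{ at an exit},\qquad \nu\cdot\dot x(t_c^+)<0\ \text{ at an entry}. \tag{2.4}$$

The transverse condition is the following.

- **(H′)** The trajectory meets $\partial K$ only at finitely many times $t_1<\dots<t_m$, with $m\ge0$, and these are regular crossing times.

We then put $\Omega:=[0,T]\setminus\{t_1,\dots,t_m\}$. Note that $T\in\Omega$.

**Remark 2.1.** (i) The absence of other contacts with $\partial K$ is not written in the hypothesis (H′) of [6]. It is used in the first line of the proof of [6, Lemma 4.3], and it is explicit in [5].

(ii) Definition 2.1 of [6] tests only some of the normals, and tests none when $K$ is a polytope. Its meaning is given in [6, Remark 2.1]: crossings are not tangential, and for $K=\{g_j\le0,\ 1\le j\le N\}$ with $g_j\in C^1$, the velocity is orthogonal to no active gradient $\nabla g_j$. This implies (2.3). Indeed, orient $w$ towards the side on which $x\in K$. Then $\nabla g_j\cdot w<0$ for all active $j$, so $x(t_c)+sw\in\operatorname{Int}K$ for small $s>0$. We need no transversality of the outer velocity.

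Section 5.2 shows that the theorem is false if either point is taken literally.

Under (H′), the hybrid conditions of [6], with cost multiplier $-1$, bear on a function $p$ that is absolutely continuous on each component of $\Omega$. They read
$$\dot p=-p\,D_xf(x,u)\quad\text{a.e.}, \tag{2.5}$$
$$p\cdot f(x,u)=h(x,p)\quad\text{a.e.}, \tag{2.6}$$
$$p(t_i^+)=p(t_i^-)+\frac{p(t_i^-)\cdot\big(\dot x(t_i^-)-\dot x(t_i^+)\big)+s_i}{\nu\cdot\dot x(t_i^+)}\,\nu\quad\text{for some }\nu\in N_K(x(t_i)), \tag{2.7}$$
$$p(T)=0. \tag{2.8}$$
Here $s_i=1$ at an exit, $s_i=-1$ at an entry, and the denominator must be non-zero. We shall also use the inclusion
$$-\dot p\in\operatorname{co}S(x,p,\dot x)\quad\text{a.e.},\qquad S(x,p,w):=\{p\,D_xf(x,u)\,;\ u\in U,\ f(x,u)=w\}. \tag{2.5$'$}$$
As in Euler-Lagrange inclusions [14, Chapter 7], the convex hull is taken at fixed velocity.

## 3 Regularization and convergence of trajectories

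Assume (H1)-(H4). Let $d_K$ be the distance to $K$ and $P_K$ the projection onto $K$. The regularized integrand of [6] is the $C^1$ function
$$\ell_\varepsilon(x):=1-e^{-d_K(x)^2/(2\varepsilon)},\qquad \nabla\ell_\varepsilon(x)=\frac1\varepsilon\,e^{-d_K(x)^2/(2\varepsilon)}\,(x-P_K(x)).$$
It increases pointwise to $\ell$ as $\varepsilon\downarrow0$. By Lemma 2.1(ii), the problem
$$\inf_{u\in\mathcal U}J_\varepsilon(u),\qquad J_\varepsilon(u):=\int_0^T\ell_\varepsilon(x_u(t))\,dt \tag{TC$_\varepsilon$}$$
has a solution. In the variant $(\mathrm{TC}'_\varepsilon)$ of [6], $d_K(x)$ is replaced by $|x-v|$, with an additional control $v\in K$. Pointwise minimization forces $v=P_K(x)$ a.e., so the two problems have the same value and the same optimal pairs $(x,u)$.

We denote by $V(t_0,x_0)$ and $V_\varepsilon(t_0,x_0)$ the values of (TC) and $(\mathrm{TC}_\varepsilon)$ on $[t_0,T]$ with $x(t_0)=x_0$.

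**Proposition 3.1.** *Let $\varepsilon_n\downarrow0$ and let $(x_n,u_n)$ solve $(\mathrm{TC}_{\varepsilon_n})$. Along a subsequence, $x_n\to x^*$ uniformly and $\dot x_n\rightharpoonup\dot x^*$, where $(x^*,u^*)$ solves (TC). Moreover, $V_\varepsilon\to V$ pointwise on $[0,T]\times\mathbb R^d$.*

*Proof.* Take the subsequence and the pair $(x^*,u^*)$ given by Lemma 2.1(ii). For each $\delta>0$, the continuity of $\ell_\delta$ and the monotonicity in $\varepsilon$ give
$$J_\delta(u^*)=\lim_nJ_\delta(u_n)\le\lim_nJ_{\varepsilon_n}(u_n)=\lim_{\varepsilon\downarrow0}V_\varepsilon(0,x_0)\le V(0,x_0)\le J(u^*).$$
As $\delta\downarrow0$, the left side tends to $J(u^*)$ by monotone convergence. Hence $u^*$ is optimal and $V_\varepsilon(0,x_0)\to V(0,x_0)$. The same argument applies from any $(t_0,x_0)$. $\square$

Two further properties of $\ell_\varepsilon$ will be used.

**Lemma 3.1.** *(i) As $\varepsilon\downarrow0$, $\ell_\varepsilon\to\ell$ and $\nabla\ell_\varepsilon\to0$ uniformly on every compact set $Q$ disjoint from $\partial K$.*

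*(ii) If $K$ contains the closed ball $\bar B(y,r)$, with $r\ge0$, then for all $x$,*
$$\nabla\ell_\varepsilon(x)\cdot(x-y)\ge r\,|\nabla\ell_\varepsilon(x)|. \tag{3.1}$$

*Proof.* (i) On $Q\cap K$ all these functions vanish. On $Q\setminus K$ the distance $d_K$ lies between two positive constants.

(ii) We may assume $x\notin K$. Then $\nabla\ell_\varepsilon(x)$ is a positive multiple of the unit vector $e:=(x-P_K(x))/d_K(x)$, and $e\cdot z\le e\cdot P_K(x)\le e\cdot x$ for all $z\in K$. Take $z=y+re$. $\square$

## 4 Optimality conditions

In this section (H1)-(H5) hold, and $(x_n,u_n)$ is the subsequence of Proposition 3.1.

### 4.1 The Maximum Principle for the regularized problem

We use the following form of the PMP [10, Chapter 22]. Let $L\in C^1(\mathbb R^d)$, and let $(x,u)$ minimize $\int_0^TL(x)\,dt$ subject to (2.1), with $x(T)$ free. Let $p$ solve $\dot p=-pD_xf(x,u)+\nabla L(x)$ with $p(T)=0$. Then $p\cdot\dot x=h(x,p)$ a.e., and $h(x,p)-L(x)$ is constant on $[0,T]$.

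Put $\ell_n:=\ell_{\varepsilon_n}$, $A_n:=D_xf(x_n,u_n)$ and $g_n:=\nabla\ell_n(x_n)$. The matrices $A_n$ are uniformly bounded. The adjoint vector of [6, (4.4)] is the solution of
$$\dot p_n=-p_nA_n+g_n,\qquad p_n(T)=0. \tag{4.1}$$
Evaluating the constant of the PMP at $T$, we get
$$p_n\cdot\dot x_n=h(x_n,p_n)=\ell_n(x_n)-\ell_n(x_n(T))\quad\text{a.e.} \tag{4.2}$$

### 4.2 Convergence of the adjoint vectors

Assume that $x^*$ satisfies (H′). By Lemma 3.1(i),
$$g_n\to0\quad\text{and}\quad\ell_n(x_n)\to\ell(x^*)\quad\text{uniformly on compact subsets of }\Omega. \tag{4.3}$$
Choose disjoint closed intervals $I_i\subset(0,T)$ with $t_i$ in the interior of $I_i$, and set
$$\lambda_n:=\Big(1+\int_0^T|g_n|\,dt\Big)^{-1},\qquad q_n:=\lambda_np_n .$$
Then $\lambda_n\int_0^T|g_n|=1-\lambda_n\le1$. After an extraction, we may assume that
$$\lambda_n\to\lambda\in[0,1],\qquad \lambda_n\int_{I_i}g_n\to\nu_i\quad(1\le i\le m),\qquad A_n\rightharpoonup A\in L^\infty .$$

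**Lemma 4.1.** *There is a bounded function $q$ on $\Omega$ such that, along a subsequence, $q_n\to q$ uniformly and $\dot q_n\rightharpoonup\dot q$ on every compact subset of $\Omega$. It satisfies*
$$q(t)=\int_t^Tq\,A\,ds-\sum_{t_i>t}\nu_i\qquad(t\in\Omega), \tag{4.4}$$
$$q\cdot\dot x^*=h(x^*,q)=\lambda\big(\ell(x^*)-\ell(x^*(T))\big)\quad\text{a.e.} \tag{4.5}$$

*Proof.* By (4.1),
$$q_n(t)=\int_t^Tq_nA_n\,ds-\lambda_n\int_t^Tg_n\,ds .$$
The last term has norm at most $1$, so $(q_n)$ is uniformly bounded by Gronwall's lemma. The functions $\int_t^Tq_nA_n$ are thus equi-Lipschitz, and a subsequence of them converges uniformly. By (4.3), $\lambda_n\int_t^Tg_n$ tends to $\sum_{t_i>t}\nu_i$ uniformly on compact subsets of $\Omega$. Hence $q_n$ converges to some $q$ uniformly on these sets, and in $L^2(0,T)$ by dominated convergence.

It follows that $q_nA_n\rightharpoonup qA$ and $q_n\cdot\dot x_n\rightharpoonup q\cdot\dot x^*$. The first limit gives (4.4). With (4.3), it also gives the convergence of $\dot q_n=-q_nA_n+\lambda_ng_n$. To obtain (4.5), multiply (4.2) by $\lambda_n$, and use the second limit, the continuity of $h$ and (4.3). $\square$

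By (4.4), $q$ is Lipschitz on each component of $\Omega$, and $q(t_i^+)-q(t_i^-)=\nu_i$. The next lemma is the heart of the proof.

**Lemma 4.2.** *One has $\nu_i\in N_K(x^*(t_i))$ for every $i$, and $\lambda>0$.*

*Proof.* The functions $\lambda_n|g_n|$ have integral at most $1$, and on $I_i$ they tend to $0$ uniformly outside any neighborhood of $t_i$. Since $x_n\to x^*$ uniformly,
$$\lambda_n\int_{I_i}|g_n(t)|\,|x_n(t)-x^*(t_i)|\,dt\to0 .$$
Apply (3.1) at $x_n(t)$, multiply by $\lambda_n$ and integrate over $I_i$. In the limit,
$$\nu_i\cdot(x^*(t_i)-y)\ \ge\ r\,\limsup_n\,\lambda_n\int_{I_i}|g_n|\qquad\text{whenever }\bar B(y,r)\subset K. \tag{4.6}$$
For $r=0$, this says that $\nu_i\in N_K(x^*(t_i))$.

Suppose that $\lambda=0$. Then (4.3) gives $\sum_i\lambda_n\int_{I_i}|g_n|\to1$, and in particular $m\ge1$. On one side of $t_1$ the trajectory lies in $K\setminus\partial K$, so $K$ contains a ball of positive radius. By (4.6), some $\nu_i$ is non-zero. Take the largest such $i$.

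By (4.4) and Gronwall's lemma, $q$ vanishes after $t_i$. Thus $q(t_i^-)=-\nu_i$, and letting $t\uparrow t_i$ in (4.5) yields
$$\nu_i\cdot\dot x^*(t_i^-)=0\qquad\text{and}\qquad h(x^*(t_i),-\nu_i)=0 .$$
At an exit, the first equality contradicts (2.4). At an entry, the second one does, because $h(x^*(t_i),-\nu_i)\ge-\nu_i\cdot\dot x^*(t_i^+)>0$. $\square$

Consequently, $p_n=q_n/\lambda_n$ is uniformly bounded and converges to $p^*:=q/\lambda$ in the sense of Lemma 4.1. It remains to identify the conditions satisfied by $p^*$.

**Proposition 4.1.** *The function $p^*$ satisfies (2.6), (2.7) and (2.8), for any control generating $x^*$.*

*Proof.* Conditions (2.6) and (2.8) are contained in (4.5) and (4.4). Fix $i$, and write $\bar x:=x^*(t_i)$, $p^\pm:=p^*(t_i^\pm)$ and $w^\pm:=\dot x^*(t_i^\pm)$. By Lemma 4.2, $\nu:=p^+-p^-=\nu_i/\lambda$ lies in $N_K(\bar x)$. Taking one-sided limits in (4.5) gives
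$$p^\pm\cdot w^\pm=h(\bar x,p^\pm),\qquad h(\bar x,p^+)-h(\bar x,p^-)=s_i .$$
Hence $\nu\ne0$, and
$$\nu\cdot w^+=p^-\cdot(w^--w^+)+s_i .$$
At an entry, this number is negative by (2.4). At an exit it is at least $1$, because $p^-\cdot w^-=h(\bar x,p^-)\ge p^-\cdot w^+$. So the quotient in (2.7) is well defined and equal to $1$, which proves (2.7). $\square$

**Proposition 4.2.** *The function $p^*$ satisfies (2.5′).*

*Proof.* Apply Lemma 2.1(i) with $\phi=(f,D_xf)$. For almost every $t$, which we fix and omit from the notation, there is a finite convex combination
$$(\dot x^*,A)=\sum_j\theta_j\,\big(f(x^*,a_j),\,D_xf(x^*,a_j)\big),\qquad a_j\in U,$$
and moreover $-\dot p^*=p^*A$ and $p^*\cdot\dot x^*=h(x^*,p^*)$.

Let $\xi\in\mathbb R^d$ and $s>0$. By (H3), there is $b_s\in U$ such that $\sum_j\theta_jf(x^*+s\xi,a_j)=f(x^*+s\xi,b_s)$. By (H5) and the compactness of $U$, we can expand both sides as $s\downarrow0$:
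$$\dot x^*+sA\xi=f(x^*,b_s)+s\,D_xf(x^*,b_s)\xi+o(s).$$
Let $b$ be a cluster point of $b_s$ as $s\downarrow0$. Then $f(x^*,b)=\dot x^*$. Multiply the expansion by $p^*$, use $p^*\cdot f(x^*,b_s)\le p^*\cdot\dot x^*$, and divide by $s$. In the limit,
$$p^*A\,\xi\le p^*D_xf(x^*,b)\,\xi\le\max\{\zeta\cdot\xi\,;\ \zeta\in S(x^*,p^*,\dot x^*)\}.$$
The set $S(x^*,p^*,\dot x^*)$ is compact and $\xi$ is arbitrary, so $p^*A$ lies in its convex hull. $\square$

We can now collect the results.

**Theorem 4.1.** *Assume (H1)-(H4). Let $\varepsilon_n\downarrow0$, and let $(x_n,u_n)$ solve $(\mathrm{TC}_{\varepsilon_n})$, or equivalently $(\mathrm{TC}'_{\varepsilon_n})$. Along a subsequence, the following statements hold.*

*(i) There is a solution $(x^*,u^*)$ of (TC) such that $x_n\to x^*$ uniformly and $\dot x_n\rightharpoonup\dot x^*$ in $L^2(0,T)$.*

*(ii) $V_{\varepsilon_n}\to V$ pointwise on $[0,T]\times\mathbb R^d$.*

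*(iii) Assume also (H5), and that $x^*$ satisfies (H′). Then the solutions $p_n$ of (4.1) are uniformly bounded. There is $p^*:\Omega\to\mathbb R^d$, Lipschitz on each component of $\Omega$, such that $p_n\to p^*$ uniformly on $C$ and $\dot p_n\rightharpoonup\dot p^*$ in $L^2(C)$ for every compact $C\subset\Omega$. It satisfies (2.5′), (2.6), (2.7) and (2.8).*

*(iv) In the situation of (iii), suppose that $S(x^*(t),p^*(t),\dot x^*(t))$ is convex for a.e. $t$. Then $u^*$ can be chosen so that (2.5) holds as well. This applies in particular if $f$ is affine in $u$, or if each $f(x,\cdot)$ is one-to-one on $U$.*

*Proof.* Parts (i) and (ii) are Proposition 3.1. Part (iii) follows from Lemmas 4.1 and 4.2 and Propositions 4.1 and 4.2.

In (iv), the convex hull in (2.5′) can be dropped. Apply Filippov's lemma to
$$\phi(t,u)=\big(f(x^*(t),u),\ p^*(t)D_xf(x^*(t),u)\big),\qquad w=(\dot x^*,-\dot p^*).$$
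The resulting control satisfies (2.5) and generates $x^*$, so it is optimal. Finally, $S$ is an affine image of a convex set if $f$ is affine in $u$, and a singleton if $f(x,\cdot)$ is one-to-one. $\square$

## 5 Illustration of the role of the assumptions

In both examples $d=2$. We write $x=(y,z)$ and $p_n=(\alpha_n,\beta_n)$.

### 5.1 Failure of the adjoint equation

Let $K$ be the closed unit disc, $U=[-1,1]$, $T=1$, $x_0=(-2,0)$, and
$$\dot y=1+u^2+uz,\qquad\dot z=0 .$$
Each $F(x)$ is a segment, and (H1)-(H5) hold. Every trajectory has $z=0$ and $y(t)\le2t-2\le0$. Hence $x^*(t):=(2t-2,0)$ minimizes the distance to $K$ at every time, and it is optimal for (TC) and for every $(\mathrm{TC}_\varepsilon)$.

The controls generating $x^*$ are exactly those with $|u|=1$ a.e., among them the constant $u=1$. The only contact of $x^*$ with $\partial K$ is a perpendicular entry at $t=1/2$, so (H′) holds.

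Take $x_n=x^*$ and $u_n(t)=\operatorname{sign}\sin(nt)$, so that $u_n\rightharpoonup0$. The solution of (4.1) is
$$\alpha_n(t)=\tfrac12\,\ell_n(x^*(t)),\qquad\beta_n(t)=\int_t^1\alpha_nu_n\,ds .$$
Since $\alpha_n\to\frac12\mathbb 1_{[0,1/2)}$ pointwise and in $L^2$, the whole sequence $p_n$ converges to $p^*=(\frac12,0)$ on $[0,\frac12)$. On this interval, the second component of (2.5) requires $u^*=0$ a.e. No control generating $x^*$ has this property.

Thus (2.5), as asserted in [6, Theorem 4.1(iii)], fails for every subsequence and every choice of $u^*$. The inclusion (2.5′) does hold, with $S=\{(0,\frac12),(0,-\frac12)\}$ on $[0,\frac12)$.

### 5.2 Failure of convergence at a tangential contact

Let $k\in\{2,3\}$, and let $\varphi$ be smooth and compactly supported, with $\varphi(y)=y^k$ on $[-1,1]$. Take $K=[-2,2]\times[-2,0]$, $T=2$, $x_0=(-1,(-1)^k)$, and the uncontrolled system
$$\dot y=1,\qquad\dot z=\varphi'(y).$$
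The only trajectory is $x(t)=(t-1,(t-1)^k)$, and it meets $\partial K$ only at $t=1$. For $k=2$ it touches $K$ and has no crossing time. For $k=3$ it leaves the polytope $K$ tangentially. These are the two cases excluded in Remark 2.1.

Along this trajectory, $\partial_y\ell_n=0$ and $\dot\beta_n=\partial_z\ell_n\ge0$. Let $t\le1$ and $0<\delta\le1$. Since $0\le\dot z\le k\delta^{k-1}$ on $[1,1+\delta]$,
$$-\beta_n(t)\ge\int_1^{1+\delta}\partial_z\ell_n(x(s))\,ds\ge\frac{\ell_n(x(1+\delta))}{k\delta^{k-1}}\xrightarrow[n\to\infty]{}\frac1{k\delta^{k-1}} .$$
As $\delta$ is arbitrary, $\beta_n(t)\to-\infty$ for every $t\in[0,1]$.

## 6 Conclusion and perspectives

The convergence of trajectories and values comes from monotonicity. Under (H5) and (H′), the convergence of adjoint vectors comes from the inequality (3.1) and the identity (4.2), and their boundedness is obtained along the way. The argument needs no smoothness of $\partial K$, no information on the crossings of the approximate trajectories, and transversality on the inner side only. In Section 4.2 the convexity of $K$ enters only through (3.1), which suggests looking for a local form of this inequality in order to treat non-convex sets.
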